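# A short proof of Okounkov's formula for correlations in the log-gas at rational temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** For rational inverse temperature, Okounkov expressed the scaling limit of the $n$-point correlations of the circular log-gas as a finite sum of Selberg-type integrals. We prove this formula, for every $n$ and every positive rational $\beta$, from a few textbook properties of Jack polynomials. No shifted Jack polynomials are needed. The proof includes the convergence of the integrals and the estimates that justify the passage to the limit.

---

The log-gas of $N$ particles on the unit circle $\mathbb T$ at inverse temperature $\beta$ is the probability measure

$$
d\mathbb P_N=\frac1{Z_N}\,|V(z)|^{2\beta}\prod_{j=1}^N\frac{dz_j}{2\pi i z_j},\qquad V(z)=\prod_{i<j}(z_i-z_j),\qquad Z_N=\frac{\Gamma(1+N\beta)}{\Gamma(1+\beta)^N}.
$$

Throughout, $p$ and $q$ are coprime positive integers and

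$$
\beta=p/q,\qquad \theta=1/\beta .
$$

Up to elementary factors, the $n$-point correlation function of $n+N$ particles is

$$
I_N(\zeta)=\int_{\mathbb T^N}\prod_{i\le n,\ j\le N}|\zeta_i-z_j|^{2\beta}\,d\mathbb P_N(z),\qquad \zeta\in\mathbb T^n. \tag{1.1}
$$

More precisely, in the coordinates $\zeta_j=e^{iy_j/N}$ the correlation function is asymptotic to

$$
\frac{\Gamma(1+\beta)^n}{(2\pi)^n\beta^{n\beta}}\;|V(y)|^{2\beta}\;N^{-\beta n^2}I_N(\zeta).
$$

Our subject is the **main result** of Okounkov's paper [Ok1].

**Theorem.** *Let $\beta=p/q$ and $n\ge1$. Let $\zeta=\zeta(N)\in\mathbb T^n$ satisfy $N(\zeta_j-1)\to iy_j$, where $y\in\mathbb R^n$. Then*

$$
\lim_{N\to\infty}\frac{I_N(\zeta)}{N^{\beta n^2}}=\sum_{l=\lceil n/q\rceil}^{n}C_l\int_{[0,1]^{r}}dx\int_{[0,\infty)^{s}}d\xi\;\,G(x|\xi)\,\bigl|\widetilde F_l(x|\xi;iy)\bigr|^2, \tag{1.2}
$$

*and all the integrals converge. In the $l$-th term $r=lp$, $s=lq-n$, and*

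$$
G(x|\xi)=\frac{|V(x)|^{2\theta}\,|V(\xi)|^{2\beta}}{r!\,s!\,\prod_{i,j}(x_i+\theta\xi_j)^2}\prod_{i=1}^r\bigl(x_i(1-x_i)\bigr)^{\theta-1}\prod_{j=1}^s\bigl(\xi_j(1+\theta\xi_j)\bigr)^{\beta-1}. \tag{1.3}
$$

*The renormalized Bessel function $\widetilde F_l$ and the constant $C_l$ are given by (2.7) and (2.8).*

The weight (1.3) is the form factor of $r$ quasi-holes and $s$ quasi-particles in the Calogero–Sutherland model, see [Ha, LPS].

From [Ok1] we keep the general plan: expand (1.1) in Jack polynomials, sort the partitions by their "zero squares", and read each class as a Riemann sum. The simplification lies in the three steps that carry out this plan.

1. **The Bessel limit.** In [Ok1] it rests on the theory of shifted Jack polynomials, the binomial theorem of [OO], a singular limit of that theorem in the number of variables, and the asymptotic theorem of [KOO]. We use only the rule for multiplication by $p_1$ and one second-order operator. The renormalized binomial formula becomes Taylor's formula.
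2. **The range of summation.** In [Ok1] it is derived from a lemma on products of Jack polynomials, which needs both general Pieri rules. Here it comes from the identity $p-\beta(q-1)=\beta$.
3. **The form factor.** We take $n+s=r\theta$ from the start. Rows and columns then play symmetric roles, and a computation for one row replaces the general $\Gamma$-function formulas for hook products.

The domain in (1.2) is unbounded in general, and the integrand can be singular. Convergence of the Riemann sums therefore requires estimates, which are not given in [Ok1]. We supply them in Corollary 3.2 and Proposition 4.1(b).

Section 2 lists the facts we quote and proves a limit formula for binomial coefficients. Section 3 turns (1.1) into a sum over partitions. A single term of that sum is studied in Section 4, and the terms are added up in Section 5.

For integer $\beta$, other formulas for the correlations were found earlier by Forrester [F]. For all $\beta>0$ there are now probabilistic representations of a different kind, due to Qu and Valkó [QV] for $n=2$ and to Assiotis and Najnudel [AN] for all $n$. We do not use these results, and we know of no derivation of (1.2) other than that of [Ok1]. The sources of individual ideas are indicated where the ideas appear.

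## 2. Jack polynomials, Bessel functions, and binomial coefficients

### 2.1. Notation

Partitions are identified with their diagrams, and $\lambda'$ is the conjugate of $\lambda$. For a square $\square=(i,j)$ of $\lambda$, with arm $\lambda_i-j$ and leg $\lambda'_j-i$, put

$$
c(\square)=(j-1)-\theta(i-1),\qquad g(\square)=\text{arm}+\theta\cdot\text{leg},
$$

$$
H(\lambda)=\prod_{\square\in\lambda}(g+1),\qquad H'(\lambda)=\prod_{\square\in\lambda}(g+\theta).
$$

The fat hook $\mathbf H(r,s)$ is the set of partitions not containing the square $(r+1,s+1)$.

Let $p_k$ be the power sums, and let $P_\lambda=P_\lambda(\,\cdot\,;\theta)$ be the monic Jack symmetric function with Macdonald's parameter $\alpha=1/\theta$. For a formal series $f$ of symmetric functions, define the coefficients $[f]_\lambda$ by

$$
f=\sum_\lambda\,[f]_\lambda\,\frac{P_\lambda}{H(\lambda)} .
$$

### 2.2. Jack polynomials

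We quote the following facts from [M, Chapter VI] and [St]. They hold for every $\theta=1/\beta>0$, and they are all that we assume about Jack polynomials.

*Cauchy identities* ([M], VI.4.13 and VI.5.4):

$$
\sum_\lambda\frac{H'(\lambda)}{H(\lambda)}P_\lambda(X)P_\lambda(Y)=\exp\Bigl(\theta\sum_k\frac{p_k(X)p_k(Y)}k\Bigr), \tag{2.1}
$$

$$
\sum_\lambda(-1)^{|\lambda|}P_{\lambda'}(X;\beta)P_\lambda(Y)=\exp\Bigl(-\sum_k\frac{p_k(X)p_k(Y)}k\Bigr). \tag{2.2}
$$

*Orthogonality* ([M], VI.10.37). The polynomial $P_{\lambda'}(z_1,\dots,z_N;\beta)$ is zero if $\lambda_1>N$. Those with $\lambda_1\le N$ are orthogonal in $L^2(\mathbb P_N)$, and

$$
\|P_{\lambda'}(z;\beta)\|^2=\frac{H'(\lambda)}{H(\lambda)}\,w_N(\lambda),\qquad w_N(\lambda)=\prod_{\square\in\lambda}\frac{N-c(\square)}{N-c(\square)+\theta-1}. \tag{2.3}
$$

*Eigenvalue equation* ([St], Theorem 3.1, after rescaling and subtracting a multiple of the Euler operator). In any number of variables,

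$$
\Delta P_\lambda=\Bigl(\sum_{\square\in\lambda}c(\square)\Bigr)P_\lambda,\qquad \Delta=\frac12\sum_iX_i^2\partial_i^2+\theta\sum_{i\ne j}\frac{X_iX_j}{X_i-X_j}\,\partial_i . \tag{2.4}
$$

*Multiplication by $p_1$* ([M], VI.6.24). We have

$$
[p_1f]_\lambda=\sum_{\square}\kappa(\lambda,\square)\,[f]_{\lambda-\square},\qquad \kappa(\lambda,\square)=\prod_{\text{left}}\Bigl(1+\frac1g\Bigr)\prod_{\text{above}}\Bigl(1+\frac\theta g\Bigr). \tag{2.5}
$$

The sum is over the corners (removable squares) of $\lambda$. The products are over the squares of $\lambda$ to the left of $\square$ in its row and above $\square$ in its column. Thus $\kappa$ is the Pieri coefficient $\prod_{\text{above}}\frac{(g+\theta)(g+1-\theta)}{g(g+1)}$ multiplied by $H(\lambda)/H(\lambda-\square)$.

*Hook formula* ([M], VI.10; [St]). It is the first of the two identities

$$
[e^{p_1}]_\lambda=1,\qquad \sum_\square\kappa(\lambda,\square)=|\lambda| . \tag{2.6}
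$$

The second follows from it, because the degree $m$ part of $p_1e^{p_1}$ is $m$ times that of $e^{p_1}$.

### 2.3. Renormalized Bessel functions

For $u\in\mathbb C^n$, $x\in\mathbb C^r$, $\xi\in\mathbb C^s$, define two specializations of symmetric functions by

$$
p_k(u@\beta)=\beta\sum_i u_i^k,\qquad p_k(x|\xi)=\sum_i x_i^k+(-\theta)^{k-1}\sum_j\xi_j^k .
$$

Put $J_\lambda(u)=H'(\lambda)P_\lambda(u@\beta)$. This is a homogeneous polynomial of degree $|\lambda|$.

A *zero square* is one with $n+c(\square)=0$. The zero squares are

$$
\square_k=(kp+1,\;kq-n+1),\qquad k\ge\lceil n/q\rceil .
$$

Let $\widetilde{(n)}_\lambda$ be the product of the nonzero numbers $n+c(\square)$, $\square\in\lambda$. For $l\ge\lceil n/q\rceil$, let $\mathbf O_l$ be the set of partitions that contain $\square_k$ exactly for $k<l$. Then $\mathbf O_l\subset\mathbf H(r,s)$ with $r=lp$, $s=lq-n$. Moreover, $\mathbf H(np,nq-n)$ is the disjoint union of the $\mathbf O_l$ with $l\le n$.

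The remaining ingredients of (1.2) are

$$
\widetilde F_l(x|\xi;u)=\sum_{\mu\in\mathbf O_l}\frac{P_\mu(x|\xi)\,J_\mu(u)}{H(\mu)\,\widetilde{(n)}_\mu}, \tag{2.7}
$$

$$
C_l=\Bigl(\widetilde{(n)}_{(s^r)}\Bigr)^2\prod_{i=1}^r\frac{\Gamma(\theta)}{\Gamma(i\theta)^2}\prod_{j=1}^s\frac{\Gamma(\beta)}{\Gamma(j\beta)^2}, \tag{2.8}
$$

where $(s^r)$ is the rectangle with $r$ rows and $s$ columns. These are formulas (2.17) and (4.8) of [Ok1], the latter rewritten using $n+s=r\theta$. Convergence of (2.7) is shown in Lemma 4.3.

### 2.4. Binomial coefficients

As in [La1], put

$$
\binom\lambda\mu=\Bigl[e^{p_1}\frac{P_\mu}{H(\mu)}\Bigr]_\lambda .
$$

By (2.5), this is the matrix of $e^U$, where $U$ acts on functions of partitions by

$$
(U\varphi)(\lambda)=\sum_\square\kappa(\lambda,\square)\,\varphi(\lambda-\square).
$$

Hence $\binom\lambda\mu$ is nonnegative and vanishes unless $\mu\subset\lambda$. By (2.6),

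$$
\sum_{|\mu|=m}\binom\lambda\mu=\Bigl[\frac{p_1^m}{m!}e^{p_1}\Bigr]_\lambda=\binom{|\lambda|}m . \tag{2.9}
$$

In this subsection $r$ and $s$ are arbitrary. Set

$$
\Omega=\{(x,\xi):\ 1>x_1>\dots>x_r>0,\ \ \xi_1>\dots>\xi_s>0\}.
$$

We call a sequence $\lambda=\lambda(N)\in\mathbf H(r,s)$ *regular with limit* $(x,\xi)\in\Omega$ if $\lambda_i/N\to x_i$ for $i\le r$ and $\lambda'_j/N\to\xi_j$ for $j\le s$.

**Proposition 2.1.** *For every $\mu$ and every regular sequence with limit $(x,\xi)$,*

$$
N^{-|\mu|}\binom\lambda\mu\to\frac{P_\mu(x|\xi)}{H(\mu)} .
$$

This is a special case of Theorems 6.1 and 7.1 of [KOO]. We prove it directly, by means of the operators

$$
D_0=p_1,\qquad D_{k+1}=\Delta D_k-D_k\Delta .
$$

Such iterated commutators appear in [La2, §4.4]. A direct computation gives $D_1=\sum_iX_i^2\partial_i$. By (2.4) and (2.5),

$$
[D_kf]_\lambda=\sum_\square\kappa(\lambda,\square)\,c(\square)^k\,[f]_{\lambda-\square}. \tag{2.10}
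$$

As in the proof of the binomial theorem in [OO], the leading terms of differential operators are what matters.

**Lemma 2.2.** *We have*

$$
D_{k_1}\cdots D_{k_m}e^{p_1}=\bigl(p_{k_1+1}\cdots p_{k_m+1}+\text{terms of lower degree}\bigr)\,e^{p_1}.
$$

*Proof of Lemma.* Work in an arbitrary finite number of variables, and put $\delta_i=X_i\partial_i$. Up to operators of lower order, $\Delta=\frac12\sum\delta_i^2$. Since $\delta_i^2X_i-X_i\delta_i^2=X_i(2\delta_i+1)$, induction gives

$$
D_k=\sum_iX_i\delta_i^k+(\text{order}<k).
$$

Write $D_{k_1}\cdots D_{k_m}=\sum_\nu f_\nu(X)\,\partial^\nu$. This operator raises degrees by $m$, so the rational function $f_\nu$ is homogeneous of degree $m+|\nu|$. The operator multiplies $e^{p_1}$ by $\sum_\nu f_\nu$. The part of top degree in this sum comes from the terms of top order, and it equals $\prod_j\sum_iX_i^{k_j+1}$. ∎

*Proof of Proposition.* For large $N$, the corners of $\lambda$ are the ends of its first $r$ rows and of its first $s$ columns.

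Let $\square$ be the end of row $i$, and consider the product (2.5). The $i-1$ squares above $\square$ and the first $s$ squares of the row have $g\to\infty$, so they contribute $1+o(1)$. Every other square of the row either has leg $0$, or has leg less than $r$ and arm of order $N$. Replacing $g$ by the arm therefore changes its factor by $1+O(N^{-2})$. Hence

$$
\kappa(\lambda,\square)\sim\prod_{m=1}^{\lambda_i-s-1}\Bigl(1+\frac1m\Bigr)\sim Nx_i,\qquad c(\square)\sim Nx_i .
$$

In the same way, $\kappa\sim N\xi_j$ and $c\sim-\theta N\xi_j$ at the end of column $j$. Thus

$$
N^{-k-1}\sum_\square\kappa(\lambda,\square)\,c(\square)^k\to p_{k+1}(x|\xi).
$$

Removing a corner leaves a sequence regular, with the same limit. So $m$ applications of (2.10), followed by (2.6), give

$$
N^{-\sum(k_j+1)}\,[D_{k_1}\cdots D_{k_m}e^{p_1}]_\lambda\to\prod_jp_{k_j+1}(x|\xi).
$$

Products of power sums span the symmetric functions. By the Lemma and induction on the degree, $N^{-\deg f}[fe^{p_1}]_\lambda\to f(x|\xi)$ for every homogeneous $f$. Take $f=P_\mu/H(\mu)$. ∎

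**Corollary 2.3.** *If $\mu\notin\mathbf H(np,nq-n)$, then $J_\mu=0$.*

*Proof.* Take $r=np$ and $s=n(q-1)$. No $\lambda\in\mathbf H(r,s)$ contains $\mu$. By the Proposition, the polynomial $P_\mu(x|\xi)$ vanishes on $\Omega$, and hence identically. (This vanishing is well known, see [SV].)

Now let $x$ consist of $p$ copies of each $u_i$, and let $\xi$ consist of $q-1$ copies of each $-\beta u_i$. Then

$$
p_k(x|\xi)=\bigl(p-\beta(q-1)\bigr)\sum_iu_i^k=p_k(u@\beta),
$$

so $P_\mu(u@\beta)=P_\mu(x|\xi)=0$. ∎

## 3. Expansion of $I_N(\zeta)$ over partitions

Put

$$
A_\lambda=w_N(\lambda)\,\frac{|J_\lambda(\zeta)|^2}{H(\lambda)H'(\lambda)}\quad\text{if }\lambda_1\le N,\qquad A_\lambda=0\quad\text{otherwise}.
$$

These numbers are nonnegative. By Corollary 2.3, they vanish unless $\lambda\in\mathbf O_l$ for some $l\le n$.

**Proposition 3.1.** *For $\zeta\in\mathbb T^n$ and $0<\rho\le1$,*

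$$
\int_{\mathbb T^N}\prod_{i,j}|1-\rho\,\zeta_i\bar z_j|^{2\beta}\,d\mathbb P_N=\sum_\lambda\rho^{2|\lambda|}A_\lambda. \tag{3.1}
$$

*In particular,*

$$
I_N(\zeta)=\sum_{l=\lceil n/q\rceil}^n\ \sum_{\lambda\in\mathbf O_l}A_\lambda . \tag{3.2}
$$

*Proof.* For $\rho<1$, identity (2.2) gives

$$
\prod_{i,j}(1-\rho\,\zeta_i\bar z_j)^\beta=\sum_\lambda(-\rho)^{|\lambda|}P_{\lambda'}(\bar z;\beta)\,P_\lambda(\zeta@\beta).
$$

As a power series in $\rho$, this converges uniformly in $z\in\mathbb T^N$, so (2.3) yields (3.1). Now let $\rho\uparrow1$, using bounded convergence on the left and monotone convergence on the right. ∎

**Corollary 3.2.** *For every $R>0$,*

$$
\sum_{|\lambda|>RN}A_\lambda\le\frac{\beta n}{2R}\,I_N(\zeta).
$$

*Proof.* If $|z|=1$, then $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2\ge\rho|1-z|^2$. So (3.1) is at least $\rho^{\beta nN}I_N(\zeta)$, that is,

$$
\sum_\lambda(1-\rho^{2|\lambda|})A_\lambda\le(1-\rho^{\beta nN})\,I_N(\zeta).
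$$

Divide by $1-\rho$ and let $\rho\uparrow1$. This gives $\sum2|\lambda|A_\lambda\le\beta nN\,I_N(\zeta)$, and the claim follows. ∎

## 4. Asymptotics of a single term of (3.2)

Fix $l$ and $R>0$. Put $r=lp$ and $s=lq-n$, so that

$$
n+s=r\theta, \tag{4.1}
$$

and assume $N>s$. Constants may depend on $p,q,n,R$ and on the sequence $\zeta(N)$, but not on $N$ or on partitions.

Write $\langle v\rangle=1+v$. For $\lambda\in\mathbf H(r,s)$, let

$$
a_i=\max(\lambda_i-s,0)\quad(i\le r),\qquad b_j=\max(\lambda'_j-r,0)\quad(j\le s)
$$

be the lengths of its rows and columns outside the rectangle $(s^r)$.

**Proposition 4.1.** (a) *Along a regular sequence with limit $(x,\xi)$,*

$$
N^{r+s-\beta n^2}A_\lambda\to r!\,s!\;C_l\,G(x|\xi)\,\bigl|\widetilde F_l(x|\xi;iy)\bigr|^2 .
$$

(b) *Let $\varepsilon=1/(pq(r+s))$. For all $\lambda\in\mathbf O_l$ with $\lambda_1\le N$ and $|\lambda|\le RN$,*

$$
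N^{r+s-\beta n^2}A_\lambda\le\mathrm{const}\,\prod_{i=1}^r\Bigl(\frac{\langle a_i\rangle}N\cdot\frac{\langle N-s-a_i\rangle}N\Bigr)^{\varepsilon-1}\prod_{j=1}^s\Bigl(\frac{\langle b_j\rangle}N\Bigr)^{\varepsilon-1}.
$$

A regular sequence eventually contains $(s^r)$, and so eventually lies in $\mathbf O_l$. For $\lambda\in\mathbf O_l$ put

$$
M(\lambda)=\frac{\bigl(\widetilde{(n)}_\lambda\bigr)^2}{H(\lambda)H'(\lambda)},\qquad \phi_\lambda(u)=\frac{J_\lambda(u)}{\widetilde{(n)}_\lambda},
$$

and put $\phi_\lambda=0$ for $\lambda\notin\mathbf O_l$. For $\lambda\in\mathbf O_l$ with $\lambda_1\le N$ we then have

$$
A_\lambda=M(\lambda)\,w_N(\lambda)\,|\phi_\lambda(\zeta)|^2 .
$$

The next two lemmas treat these factors. For positive quantities depending on $\lambda\in\mathbf O_l$ and possibly on $N$, the sign $\approx$ means two things: their ratio always lies between two positive constants, and it tends to $1$ along regular sequences.

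**Lemma 4.2.** *We have*

$$
M(\lambda)\approx C_l\,\frac{\prod_{i<k}\langle a_i-a_k\rangle^{2\theta}\prod_{j<k}\langle b_j-b_k\rangle^{2\beta}}{\prod_{i,j}\langle a_i+\theta b_j\rangle^2}\prod_i\langle a_i\rangle^{\theta-1}\prod_j\langle b_j\rangle^{\beta-1}, \tag{4.2}
$$

*and, for $\lambda_1\le N$,*

$$
w_N(\lambda)\approx\prod_i\Bigl(\frac{\langle N-s-a_i\rangle}N\Bigr)^{\theta-1}\prod_j\Bigl(1+\frac{\theta b_j}N\Bigr)^{\beta-1}. \tag{4.3}
$$

*Proof of Lemma.* For fixed $t>0$ and real $0\le A\le B$ with $B-A\in\mathbb Z$,

$$
\prod_{m=A}^{B-1}\frac{m+t}{m+1}=\frac{\gamma(B)}{\gamma(A)},\qquad\gamma(v)=\frac{\Gamma(v+t)}{\Gamma(v+1)}. \tag{4.4}
$$

The function $\gamma(v)/\langle v\rangle^{t-1}$ is continuous and positive on $[0,\infty)$. It equals $\Gamma(t)$ at $0$ and tends to $1$ at infinity.

Both $M$ and $w_N$ are products over squares. As is customary for fat hooks [BR], we cut $\lambda$ into three parts.

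*Rows to the right of the rectangle.* Put $a_{r+1}=0$. For $i\le k\le r$, the squares of row $i$ with leg $k-i$ have arms $m$ with $a_i-a_k\le m<a_i-a_{k+1}$. Apply (4.4) to each of these groups. For $t>0$ we get

$$
\frac1{a_i!}\prod(g+t)\approx\frac1{\Gamma(t)}\prod_{k=i}^r\Bigl(\frac{\langle a_i-a_{k+1}\rangle}{\langle a_i-a_k\rangle}\Bigr)^{\theta(k-i)+t-1}=\frac{\langle a_i\rangle^{\theta(r-i)+t-1}}{\Gamma(t)\prod_{i<k\le r}\langle a_i-a_k\rangle^\theta}.
$$

By (4.1), the values of $n+c$ on the same $a_i$ squares are $m+\theta(r-i+1)$ for $0\le m<a_i$. Hence

$$
\frac1{a_i!}\prod(n+c)\approx\frac{\langle a_i\rangle^{\theta(r-i+1)-1}}{\Gamma(\theta(r-i+1))}.
$$

Taking $t=1$ and $t=\theta$, we see that row $i$ contributes to $M$ the factor

$$
\prod\frac{(n+c)^2}{(g+1)(g+\theta)}\approx\frac{\Gamma(\theta)}{\Gamma(\theta(r-i+1))^2}\,\langle a_i\rangle^{\theta-1}\prod_{i<k\le r}\langle a_i-a_k\rangle^{2\theta}.
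$$

*Columns below the rectangle.* In column $j$ the values of $n+c$ are $-\theta\bigl(m+\beta(s-j+1)\bigr)$ for $0\le m<b_j$. Also $(g+1)(g+\theta)=\theta^2(g'+\beta)(g'+1)$, where $g'=\text{leg}+\beta\cdot\text{arm}$. The factors $\theta^2$ cancel, and the row computation applies with $(s,\beta,b)$ in place of $(r,\theta,a)$.

*The rectangle.* If its square $(i,j)$ lies in $\lambda$, then $(g+1)(g+\theta)\approx\langle a_i+\theta b_j\rangle^2$. If not, then $a_i=b_j=0$ and $\langle a_i+\theta b_j\rangle=1$. The numerator contributed by $\lambda\cap(s^r)$ takes finitely many positive values, and it equals $\bigl(\widetilde{(n)}_{(s^r)}\bigr)^2$ when $\lambda\supset(s^r)$. This proves (4.2).

In $w_N$ the rectangle contributes a factor $\approx1$. Row $i$ and column $j$ outside it contribute, respectively,

$$
\prod_{m=N-s-a_i}^{N-s-1}\frac{m+1+\theta(i-1)}{m+\theta i}\qquad\text{and}\qquad\prod_{m=r}^{r+b_j-1}\frac{m+\beta(N-j)+\beta}{m+\beta(N-j)+1}.
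$$

So (4.3) also follows from (4.4). ∎

If $s\ge q$, let $d(\lambda)$ be the number of squares $(i,j)\in\lambda$ with $i>r-p$ and $j>s-q$. In this case every $\lambda\in\mathbf O_l$ contains $\square_{l-1}=(r-p+1,s-q+1)$, so $d\ge1$ on $\mathbf O_l$.

**Lemma 4.3.** (a) *The series (2.7) converges absolutely for $(x,\xi)\in[0,1]^r\times[0,\infty)^s$ and $u\in\mathbb C^n$. Along a regular sequence, $\phi_\lambda(\zeta)\to\widetilde F_l(x|\xi;iy)$.*

(b) *For $\lambda\in\mathbf O_l$ with $|\lambda|\le RN$, we have $|\phi_\lambda(\zeta)|\le\mathrm{const}$. If $s\ge q$, then also $|\phi_\lambda(\zeta)|\le\mathrm{const}\cdot d(\lambda)/N$.*

*Proof of Lemma.* By (2.1), $J_\lambda(u)=[K]_\lambda$ for $K=\prod_{i,j}(1-u_iX_j)^{-1}$. With $\partial=\sum_i\partial/\partial u_i$ we have

$$
\partial K=\sum_{i,j}\frac{X_j}{1-u_iX_j}\,K=(nD_0+D_1)K .
$$

(The operator on the right is Kerov's raising operator; see [Ok2] for $\theta=1$.) By (2.10),

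$$
\partial J_\lambda=\sum_\square\kappa(\lambda,\square)\,\bigl(n+c(\square)\bigr)\,J_{\lambda-\square}.
$$

It follows that $\partial\phi=U\phi$ on $\mathbf H(r,s)$. Indeed, for $\lambda\in\mathbf O_l$ we divide by $\widetilde{(n)}_\lambda$ and note that $\lambda-\square$ leaves $\mathbf O_l$ exactly when $n+c(\square)=0$. For the other $\lambda\in\mathbf H(r,s)$, both sides vanish. Since $\mathbf H(r,s)$ is closed under removing corners, Taylor's formula gives

$$
\phi_\lambda(1+u_1,\dots,1+u_n)=e^{\partial}\phi_\lambda(u)=\sum_{\mu\in\mathbf O_l}\binom\lambda\mu\phi_\mu(u). \tag{4.5}
$$

This is the renormalized binomial formula of [Ok1].

Next, by (2.1),

$$
\sum_{\mu\in\mathbf O_l}M(\mu)|\phi_\mu(u)|^2\le\prod_{i,j}(1-u_i\bar u_j)^{-\beta}\le\mathrm{const}\qquad\text{if }\max|u_i|\le\tfrac12 .
$$

By (4.2), $1/M(\mu)$ grows at most polynomially in $|\mu|$. By homogeneity, therefore,

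$$
|\phi_\mu(u)|\le\mathrm{const}\,\bigl(3\max|u_i|\bigr)^{|\mu|}\qquad\text{for all }u\in\mathbb C^n. \tag{4.6}
$$

The numbers $P_\mu(x|\xi)$ are nonnegative on $\Omega$ by Proposition 2.1, and hence on $[0,1]^r\times[0,\infty)^s$ by symmetry and continuity. By (2.6), $\sum_{|\mu|=m}P_\mu/H(\mu)=p_1^m/m!$. So (4.6) implies that (2.7) converges absolutely.

Now put $u_i=\zeta_i-1$ in (4.5). Then $|\phi_\mu(u)|\le\mathrm{const}\,(B/N)^{|\mu|}$ for some constant $B$. If $|\lambda|\le RN$, then by (2.9) the terms with $|\mu|=m$ have total absolute value at most $\mathrm{const}\,(BR)^m/m!$. This gives the first bound in (b).

A regular sequence satisfies $|\lambda|=O(N)$, so the same majorant lets us pass to the limit in (4.5) term by term. Since $N^{|\mu|}\phi_\mu(u)\to\phi_\mu(iy)$, Proposition 2.1 yields (a).

Finally, let $s\ge q$. The squares counted by $d(\lambda)$ form a translated diagram $\bar\lambda$, with the same arms and legs as in $\lambda$. All factors in (2.5) exceed $1$, so $\kappa(\lambda,\square)\ge\kappa(\bar\lambda,\square)$ at each corner of $\bar\lambda$. Using (2.6) for both $\lambda$ and $\bar\lambda$, we get

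$$
(Ud)(\lambda)=|\lambda|\,d(\lambda)-\sum_{\text{corners of }\bar\lambda}\kappa(\lambda,\square)\le(|\lambda|-1)\,d(\lambda).
$$

Iterating, for $1\le m\le|\lambda|$ we obtain

$$
\sum_{\mu\in\mathbf O_l,\ |\mu|=m}\binom\lambda\mu\le\sum_{|\mu|=m}\binom\lambda\mu d(\mu)=\frac{(U^{|\lambda|-m}d)(\lambda)}{(|\lambda|-m)!}\le\binom{|\lambda|-1}{m-1}d(\lambda).
$$

There is no term with $m=0$, so (4.5) gives $|\phi_\lambda(\zeta)|\le\mathrm{const}\cdot Be^{BR}\,d(\lambda)/N$. ∎

*Proof of Proposition.* By (4.1), the exponents in (4.2) add up to

$$
\theta r^2+\beta s^2-2rs-r-s=\beta n^2-r-s .
$$

So (a) follows at once from the two lemmas.

For (b) we order the variables by size, as in the usual power counting [He]. List the numbers $\langle a_i\rangle/N$ and $\langle b_j\rangle/N$ together as $v_1\le\dots\le v_{r+s}$, and put $v_{r+s+1}=R+1$. Give $v_k$ the charge $e_k=q/\sqrt{pq}$ if it comes from a row, and $e_k=-p/\sqrt{pq}$ if it comes from a column. Let $E_k=e_1+\dots+e_k$ and $E_0=0$.

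In (4.2), a single variable has exponent $e_k^2-1$ and a pair has exponent $2e_je_k$. Up to a constant, the factor of a pair can only increase when its bracket is replaced by $N\max(v_j,v_k)$. Hence

$$
N^{r+s-\beta n^2}M(\lambda)\le\mathrm{const}\prod_{k=1}^{r+s}v_k^{E_k^2-E_{k-1}^2-1}=\mathrm{const}\prod_{k=1}^{r+s}\frac1{v_k}\Bigl(\frac{v_k}{v_{k+1}}\Bigr)^{E_k^2}.
$$

Let $m\ge1$ be the first index with $E_m=0$, or $m=r+s+1$ if there is none. For $1\le k<m$ we have $E_k^2\ge1/(pq)$, so

$$
N^{r+s-\beta n^2}M(\lambda)\le\mathrm{const}\,\Bigl(\frac{v_1}{v_m}\Bigr)^{1/(pq)}\prod_{k=1}^{r+s}\frac1{v_k}. \tag{4.7}
$$

We claim that $|\phi_\lambda(\zeta)|\le\mathrm{const}\cdot v_m$. For $m=r+s+1$ this is the first bound in Lemma 4.3(b). Otherwise $E_m=0$. Since $p$ and $q$ are coprime, $v_1,\dots,v_m$ then come from at least $p$ rows and at least $q$ columns. Thus $s\ge q$, and the last $p$ of the $a_i$ and the last $q$ of the $b_j$ are less than $Nv_m$. As $Nv_m\ge1$,

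$$
d(\lambda)\le pq+(p+q)Nv_m\le\mathrm{const}\cdot Nv_m ,
$$

and the second bound in Lemma 4.3(b) proves the claim.

Combining the claim with (4.7) and $v_m\le R+1$, we find

$$
N^{r+s-\beta n^2}M(\lambda)\,|\phi_\lambda(\zeta)|^2\le\mathrm{const}\;v_1^{1/(pq)}\prod_{k=1}^{r+s}\frac1{v_k}\le\mathrm{const}\prod_{k=1}^{r+s}v_k^{\varepsilon-1}.
$$

It remains to multiply by (4.3). Its column factors are bounded because $b_j\le RN$. In its row factors we may replace $\theta$ by $\varepsilon$ at the cost of a constant, because $\varepsilon\le\theta$ and $\langle N-s-a_i\rangle\le2N$. ∎

## 5. Asymptotics of $I_N(\zeta)$

Keep $l$ and $R$ fixed, and put $L=N-s+1$, so that $\lambda_1\le N$ means $a_1<L$. To each such $\lambda\in\mathbf O_l$ attach the cell

$$
Q(\lambda)=\{(x,\xi)\in\Omega:\ \lfloor Lx_i\rfloor=a_i,\ \lfloor L\xi_j\rfloor=b_j\ \text{ for all }i,j\}.
$$

Its volume is at least $L^{-r-s}/(r!\,s!)$. It equals $L^{-r-s}$ when the $a_i$ are distinct and the $b_j$ are distinct. A partition in $\mathbf H(r,s)$ is determined by $a$, $b$ and its intersection with the rectangle, so at most $2^{rs}$ partitions share a cell.

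Consider the step function on $\Omega$

$$
f_N=N^{-\beta n^2}\sum_{\substack{\lambda\in\mathbf O_l\\ \lambda_1\le N,\ |\lambda|\le RN}}A_\lambda\,\frac{\mathbf 1_{Q(\lambda)}}{\operatorname{vol}Q(\lambda)} .
$$

The supports of all the $f_N$ lie in one bounded set. On $Q(\lambda)$ we have

$$
\langle a_i\rangle\ge Lx_i,\qquad\langle N-s-a_i\rangle\ge L(1-x_i),\qquad\langle b_j\rangle\ge L\xi_j .
$$

Since $0<\varepsilon\le1$, Proposition 4.1(b) gives the majorant

$$
f_N\le\mathrm{const}\prod_i\bigl(x_i(1-x_i)\bigr)^{\varepsilon-1}\prod_j\xi_j^{\varepsilon-1},
$$

which is integrable on that set.

For large $N$, a given point $(x,\xi)\in\Omega$ lies in $Q(\lambda)$ for exactly one $\lambda\in\mathbf O_l$. These partitions form a regular sequence with limit $(x,\xi)$, and $|\lambda|/N\to\sum x_i+\sum\xi_j$. By Proposition 4.1(a), $f_N$ tends to $r!\,s!\,C_l\,G\,|\widetilde F_l|^2$ where $\sum x_i+\sum\xi_j<R$. It tends to $0$ where $\sum x_i+\sum\xi_j>R$.

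Apply dominated convergence and sum over $l$. The limit function is symmetric in $x$ and in $\xi$, so the factor $r!\,s!$ is absorbed by dropping the ordering of the variables. We obtain

$$
\lim_{N\to\infty}N^{-\beta n^2}\sum_{|\lambda|\le RN}A_\lambda=S(R)<\infty,
$$

where $S(R)$ is the right-hand side of (1.2) with each integral restricted to $\sum x_i+\sum\xi_j<R$.

By (3.2) and Corollary 3.2, for $R>\beta n/2$,

$$
S(R)\le\liminf_{N\to\infty}\frac{I_N(\zeta)}{N^{\beta n^2}}\le\limsup_{N\to\infty}\frac{I_N(\zeta)}{N^{\beta n^2}}\le\Bigl(1-\frac{\beta n}{2R}\Bigr)^{-1}S(R).
$$

The last inequality, for one value of $R$, shows that the upper limit is finite. The first then shows that $S(R)$ is bounded, so the integrals in (1.2) converge. Letting $R\to\infty$ proves (1.2). ∎
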